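# Short-Term Memory Guaranteed by Clustering: the Three-Quarters Threshold for Regular Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Johnson, Marro and Torres proposed that a sufficiently clustered network of noisy excitatory neurons can hold a novel pattern without learning. We determine how much clustering is sufficient when synapses are reciprocal, with equal weight $\omega$, and all neurons have the same large degree $k$. Every such network with clustering coefficient $C$ can be divided into groups of $O(k)$ neurons so that a random pattern, imposed with one bit per group, is retained with mean performance at least $4C-3-\varepsilon$ for a time $\exp(c\,\omega k^2/T)$. This holds at every temperature $T\le c\,\omega k$, with constants depending only on $\varepsilon$. Explicit examples show that neither the threshold $3/4$ nor the value $4C-3$ can be improved. For even $k$, the ring lattice is the only connected regular network at least as clustered as itself that lacks a self-sustaining set of at most $3k/2+1$ neurons. When degrees are large and unequal but of the same order, clustering a fixed amount above $5/6$ guarantees positive performance.

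## Author summary

Neurons which excite one another can keep an impression alive after the stimulus has gone. This is easy to arrange if they are wired in separate modules. But suppose we know only that two neighbours of a neuron are often connected to each other. Must the network then have a memory? For simple neurons with reciprocal connections, equal in strength and equally numerous, we show that it must once "often" means appreciably more than three times in four. Such a network contains modules whether or not anyone put them there. At three in four the guarantee fails, and the counterexample is the familiar ring from which small-world networks are built.

## Introduction

### How clustered is clustered enough?

Cluster Reverberation [1] stores information in the activity of a network whose synapses never change. A stimulus sets each of many groups of neurons to one of two states, and mutual excitation maintains them. For networks built from modules, Ref. [1] estimates the depth of the resulting energy wells in mean field. It then argues that built-in modules are unnecessary and that clustering will do, giving small-world [2] and spatially embedded networks as examples.

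This leaves open what clustering alone can guarantee. The clustering coefficient merely counts triangles, whereas a long-lived memory needs many separate sets of neurons, each able to resist the rest of the network.

### From triangles to modules

Several results connect triangles with community structure. Gleich and Seshadhri [3] related clustering to the number of edges leaving a neighbourhood, and deduced the existence of a dense core and of one neighbourhood with low conductance. Gupta, Roughgarden and Seshadhri [4] found disjoint dense clusters containing a constant fraction of the triangles. Basu, Bera and Seshadhri [5] obtained a spectral version. These decompositions apply at much lower clustering than ours, but a member of such a cluster may have most of its neighbours elsewhere, and so be outvoted. Sets that cannot be outvoted have been studied as cohesive sets [6,7], and stable domains of majority dynamics have been investigated on a particular spatial network model [8].

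We prove a decomposition theorem strong enough to control the noisy dynamics. In a regular network of large degree, almost every neuron whose local clustering exceeds $3/4$ by a fixed margin can be placed in a module of size $O(k)$ which holds most of its neighbours and is protected by a barrier of order $k^2$. We then construct networks showing that the resulting performance is the most that clustering can guarantee.

## Results

### Neurons, groups and patterns

We use the binary neurons of Ref. [1]. Throughout, a network is an undirected graph on $N$ neurons, without self-edges, with adjacency matrix $a_{ij}$. Activities $s_i=\pm1$ are updated independently and in parallel:

$$
\Pr[s_i(t+1)=\pm1]=\tfrac12\Big[1\pm\tanh\Big(\beta\sum_j a_{ij}s_j(t)\Big)\Big],\qquad \beta=\omega/T>0 .
$$

This rule is monotone: if two copies are driven by the same uniform random numbers, an ordering of their initial states is preserved.

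An *$n$-grouping* divides the neurons into groups of $n$, the last one possibly smaller. A pattern assigns a bit $\xi_\mu=\pm1$ to each group. We take the stimulus to be strong enough to impose it, so that $s_i(0)=\xi_{\mu(i)}$, where $\mu(i)$ is the group of $i$. The performance over $\tau$ steps is

$$
\eta(\tau)=\frac1{\tau N}\sum_{t=1}^{\tau}\sum_i \mathbb E\big[\xi_{\mu(i)}s_i(t)\big],
$$

averaged over the noise and, unless stated otherwise, over uniformly random patterns.

Neuron $v$ has degree $k_v$, and its local clustering $C_v$ is the fraction of pairs of its neighbours that are connected. The clustering coefficient $C$ is the average of the $C_v$ with weights $k_v(k_v-1)$. We write $B_v$ for the set consisting of $v$ and its neighbours, and $f(S)$ for the number of edges leaving a set $S$. Up to scale and a constant, $f(S)$ is the energy when $S$ is the active set.

### A well around each clustered neuron

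The origin of the threshold is simple. In a $k$-regular network, $f(B_v)=k(k-1)(1-C_v)$. If $B_v$ is active and falls silent one neuron at a time, then at some moment about $k/2$ neurons are active. Each of them has at least about $k/2$ silent neighbours, so $f$ has reached about $k^2/4$. The neighbourhood thus lies in a well of depth about $(C_v-3/4)k^2$.

The difficulty is that neighbourhoods overlap, while different bits need disjoint groups. To state the result for arbitrary degrees, fix $v$ and, for $u\in B_v$, put

$$
p_u=|B_v\setminus B_u|,\qquad q_u=|B_u\setminus B_v| .
$$

Define the *depth* $D_v$ by

$$
Z_v=\sum_{u\in B_v}\max(p_u,q_u),\qquad Z'_v=\sum_{u\in B_v}\big(\tfrac12p_u+q_u\big),\qquad D_v=\tfrac14(k_v+1)^2-\min(Z_v,Z_v').
$$

We always have $\sum_u p_u=k_v(k_v-1)(1-C_v)$. In a regular network $p_u=q_u$, and therefore

$$
D_v\ge (k+1)^2\,(C_v-\tfrac34).\tag{1}
$$

**Theorem 1.** *For each $\varepsilon\in(0,1)$ there is an $L$ with the following property. Suppose that $k_v+1\le\Delta$ for all $v$, that $\Delta\ge L$, and that $n\ge L\Delta$. Then there are an $n$-grouping and a set of at most $\varepsilon N$ exceptional neurons such that, for every $T\le\omega\Delta/L$, every pattern and every other neuron $v$,*

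$$
\Pr[s_v(t)\ne\xi_{\mu(v)}]\le\varepsilon\qquad\text{whenever}\qquad 1\le t\le \exp\big[4\beta(D_v-\varepsilon\Delta^2)\big].
$$

Thus a single grouping preserves nearly all the wells, each at nearly its full depth. The constant $L$ does not depend on $N$, so the network may be arbitrarily sparse, and the number of groups can be proportional to $N/\Delta$. All proofs are given in Analysis.

### Performance and clustering

**Corollary.** *Let $\theta,\varepsilon\in(0,1)$. Under the hypotheses of Theorem 1, with $L$ now depending on $\theta$ and $\varepsilon$, there is an $n$-grouping for which the following hold for all $T\le\omega\Delta/L$ and $\tau\le\exp(\theta\beta\Delta^2)$.*

*(a) If the network is $k$-regular and $\Delta=k+1$, then*

$$
\eta(\tau)\ \ge\ \frac{4C-3-\theta}{1-\theta}-\varepsilon .\tag{2}
$$

*If moreover $4C_v-3\ge\theta+\varepsilon$ for every $v$, then $\eta(\tau)\ge1-\varepsilon$ for each individual pattern.*

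*(b) For arbitrary degrees, Eq. (2) holds with $4C-3$ replaced by $(6C-5)\langle(k+1)^2\rangle/\Delta^2$, where $\langle\cdot\rangle$ is the average over neurons.*

Taking $\theta$ small gives the performance $4C-3$ announced above.

### Necklaces, and the limits of the guarantee

Arrange more than $3r$ *beads*, each of $\sigma$ neurons, in a circle, and connect two distinct neurons whenever their beads are at most $r\ge1$ positions apart. This *necklace* is regular, with

$$
k=(2r+1)\sigma-1,\qquad C=1-\frac{r(r+1)\sigma^2}{k(k-1)},\tag{3}
$$

because a neighbourhood contains $r(r+1)$ ordered pairs of unconnected beads. The case $r=1$ appears as an example in Ref. [4]. The case $\sigma=1$ is the ring lattice of Ref. [2].

**Theorem 2.** *Let a $k$-regular network be the disjoint union of one necklace and any number of cliques, the cliques containing a fraction $\phi\ge0$ of the neurons. For every $n$-grouping, every $T>0$ and every $\tau$,*

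$$
\eta(\tau)\le\phi+\sqrt{n/N}+\frac{8^N e^{\beta(\sigma^2+3N)}}{\tau}.\tag{4}
$$

To compare this with Eq. (2), put $\theta_r=(2r+1)^{-2}$. Fix $r$, $\phi$, $T$ and $N/(k+1)$, and let $\sigma\to\infty$. By Eq. (3), the necklace has clustering tending to $(3+\theta_r)/4$, so the whole network satisfies

$$
\frac{4C-3-\theta_r}{1-\theta_r}\longrightarrow\phi .
$$

For any $\theta>\theta_r$, the last term of Eq. (4) tends to zero at $\tau=\lfloor\exp(\theta\beta (k+1)^2)\rfloor$. For groups of at most any prescribed multiple of $k$, the middle term is made as small as we like by choosing $N/(k+1)$ large.

Equation (2) is therefore asymptotically exact as $\theta$ decreases to any of $1/9,\ 1/25,\ 1/49,\dots$ Since $\theta_r\to0$, no performance exceeding $4C-3$ by a fixed amount can be guaranteed, for $C\ge 3/4$, on any timescale $\exp(\theta\beta k^2)$ with fixed $\theta>0$. In particular, taking $\sigma=1$, $\phi=0$ and $k\to\infty$ with $N/k$ large and fixed gives ring lattices, with $C\to3/4$, whose performance on these timescales is arbitrarily small.

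### The ring lattice stands alone

The threshold has an exact counterpart at every even degree. Call a nonempty set *self-sustaining* if each member has more than half of its neighbours in the set. In the noiseless limit, such a set keeps a common state whatever the other neurons do.

**Theorem 3.** *Let $k\ge2$ be even, and let a connected $k$-regular network satisfy*

$$
C\ge\frac{3(k-2)}{4(k-1)},
$$

*the value for the ring lattice. Then either it has a self-sustaining set of at most $3k/2+1$ neurons, or it is a ring lattice. A ring lattice does not contain two disjoint self-sustaining sets of any size.*

## Discussion

For regular networks with reciprocal synapses, the proposal of Ref. [1] that clustering can replace built-in modularity is correct, and the amount required is that of the ring lattice. Above it, modules of size $O(k)$ necessarily exist. The ring itself shows that having few synapses between groups is a weaker property: long arcs have as small a proportion of outgoing edges as we please, yet no two disjoint arcs sustain themselves.

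These results concern what can be guaranteed from $C$ alone. Many less clustered networks have excellent memories, and a ring can retain a pattern for a while simply because its domain walls move slowly. Nothing here conflicts with the simulations of Ref. [1]. Our groups are chosen to suit the network, though independently of the pattern. The proof gives $L=2^{O(\varepsilon^{-3})}$, so Theorem 1 is an asymptotic statement and makes no quantitative prediction about real tissue.

We do not know whether $5/6$ can be lowered to $3/4$ for unequal degrees, and we have not treated directed synapses.

## Analysis

### Finding the modules

Fix $\gamma\in(0,1)$. An edge is *cut* by a partition if its ends lie in different parts. We seek a partition, mostly into small parts, which no local move can improve much. The moves are the expansion moves used for Potts energies [9], and the choice of scale follows the increment argument of Szemerédi's regularity lemma [10].

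**Lemma 1.** *Let $J=\lceil8/\gamma^3\rceil$. There is a partition, with parts classed as small or large, such that:*

1. *the union $W$ of the large parts has at most $\gamma^2N$ neurons;*
2. *each small part has at most $2^J\Delta$ neurons;*
3. *moving a set $Y$ with $|Y|\le\Delta$ into a small part, or into a new empty part, lowers the number of cut edges by at most $\gamma\Delta|Y|$.*

*Proof.* Let $\psi(\alpha)$ be the minimum, over partitions, of

$$
(\text{number of cut edges})+\alpha\sum_{\text{parts }P}|P|^2 .
$$

Put $\alpha_j=2^{-j}\gamma/4$. The partition into single neurons gives $\psi(\alpha_0)\le N\Delta$, and $\psi\ge0$. Hence some $\alpha=\alpha_j$ with $0\le j<J$ satisfies $\psi(\alpha)-\psi(\alpha/2)\le N\Delta/J$. Take a minimizing partition for this $\alpha$. Evaluating it at $\alpha/2$ gives

$$
\alpha\sum_P|P|^2\le 2N\Delta/J\le\gamma^3N\Delta/4 .
$$

Call $P$ large if $\alpha|P|>\gamma\Delta/4$. Statements 1 and 2 follow. Moving $Y$ into a small or empty part $P$ raises the penalty term by at most $\alpha(2|P||Y|+|Y|^2)\le\gamma\Delta|Y|$, so statement 3 follows from minimality. ∎

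The central step is to show that this partition cannot break a deep neighbourhood into minority pieces. Fix $v$, write $B=B_v$ and $b=|B|$, and let $p(Y)$ and $q(Y)$ be the sums of $p_u$ and $q_u$ over $Y\subseteq B$. Here $p_u$ counts the other members of $B$ not connected to $u$, and $q_u$ counts the neighbours of $u$ outside $B$.

**Lemma 2.** *Suppose that $|B\cap W|\le\gamma\Delta$ and $D_v>3\gamma\Delta^2$. Then $v$ lies in a small part, whose intersection $X$ with $B$ satisfies*

$$
|X|>b/2+\gamma\Delta,\qquad f(X)\le q(B)+2\gamma\Delta^2 .\tag{5}
$$

*Proof.* The partition divides $B$ into pieces $X_1,X_2,\dots$ of sizes $x_1\ge x_2\ge\cdots$. If there is only one piece, take $X_2$ empty. For a union $Y$ of pieces, let $g(Y)$ be the number of cut edges inside $Y$. We claim that, for each piece $X_a\subseteq Y$,

$$
g(Y)\le q(Y\setminus X_a)+2\gamma\Delta^2 .\tag{6}
$$

If $X_a$ comes from a small part, move $Y$ into that part. All $g(Y)$ edges cease to be cut. A newly cut edge joins a neuron of $Y\setminus X_a$ to a member of its former part outside $Y$, and hence outside $B$. There are at most $q(Y\setminus X_a)$ such edges, so Lemma 1 gives Eq. (6). If $X_a$ is empty or comes from a large part, move $Y$ into a new part instead. The additional cost is at most $q(X_a)\le\gamma\Delta^2$, and Eq. (6) again follows.

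Now suppose, for a contradiction, that $x_1\le b/2+\gamma\Delta$. Put $Y=X_1\cup X_2$. Apply Eq. (6) to both $B$ and $Y$, averaging in each case over $a=1,2$, to obtain

$$
\tfrac23g(B)+\tfrac13g(Y)\le\tfrac12q(Y)+\tfrac23q(B\setminus Y)+2\gamma\Delta^2 .
$$

If $B$ were a clique, the left side would equal

$$
Q=\tfrac13\Big(b^2-\sum_ax_a^2+x_1x_2\Big).
$$

Each missing edge lowers it by at most $1$ if both ends are in $Y$, and by at most $2/3$ otherwise. The total reduction is therefore at most $\frac12p(Y)+\frac13p(B\setminus Y)$. It follows that

$$
Q\le\sum_{u\in Y}\frac{p_u+q_u}2+\sum_{u\in B\setminus Y}\frac{p_u+2q_u}3+2\gamma\Delta^2\le Z_v+2\gamma\Delta^2 .
$$

On the other hand, $\sum_{a\ge2}x_a^2\le x_2(b-x_1)$, so

$$
\sum_ax_a^2-x_1x_2\le x_1^2+x_2(b-2x_1).
$$

If $x_1\le b/2$, the right side is at most $x_1(b-x_1)\le b^2/4$. Otherwise it is at most $x_1^2\le b^2/4+2\gamma\Delta^2$. Thus $Q\ge b^2/4-\gamma\Delta^2$, and $b^2/4-Z_v\le3\gamma\Delta^2$.

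Counting pairs in different pieces also gives

$$
g(B)\ge\tfrac12b(b-x_1)-\tfrac12p(B)\ge\tfrac14b^2-\tfrac12\gamma\Delta^2-\tfrac12p(B).
$$

Since $g(B)\le q(B)+2\gamma\Delta^2$ by Eq. (6), we get $b^2/4-Z'_v\le3\gamma\Delta^2$ as well. Together these contradict $D_v>3\gamma\Delta^2$.

Hence $x_1>b/2+\gamma\Delta$. As $|B\cap W|\le\gamma\Delta$, the part containing $X_1$ is small. It contains $v$, because otherwise moving $v$ there would lower the number of cut edges by at least $x_1-(b-x_1)>2\gamma\Delta$, contrary to Lemma 1. Finally, Eq. (6) gives

$$
f(X_1)\le q(X_1)+g(B)\le q(B)+2\gamma\Delta^2 .\qquad∎
$$

### Escape from a well

Parallel updates can change many neurons at once, so a barrier for single flips is not enough. We use instead the reversibility of the parallel dynamics [11]. For sets $A,A'$, let $F(A,A')$ count the ordered pairs $(i,j)$ of connected neurons for which exactly one of $i\in A$ and $j\in A'$ holds. This function is symmetric, and $F(A,A)=2f(A)$.

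If $s,s'$ have active sets $A,A'$, then $\sum_{ij}a_{ij}s_is'_j=\sum_{ij}a_{ij}-2F(A,A')$. The transition probability from $A$ to $A'$ is consequently

$$
\frac{w(A,A')}{w(A)},\qquad w(A,A')=e^{-2\beta F(A,A')},\qquad w(A)=\sum_{A'}w(A,A'),\tag{7}
$$

and $w(A)$ is a stationary measure. The same holds when all neurons outside a set $X$ are held silent, with $A$ and $A'$ restricted to subsets of $X$.

**Lemma 3.** *Let $\gamma\Delta\ge1$, and let $X\subseteq B$ satisfy Eq. (5). If all of $X$ is initially active then, whatever the other initial activities, for every $t\ge1$,*

$$
\Pr[s_v(t)=-1]\le t\,4^\Delta e^{-4\beta(D_v-3\gamma\Delta^2)}+e^{-2\beta\gamma\Delta}.
$$

*Proof.* Hold every neuron outside $X$ silent, and let $A_t\subseteq X$ be the resulting active set, with $A_0=X$. By monotonicity, we may couple the processes so that the true active set always contains $A_t$.

The initial distribution is bounded by the stationary measure $w(\cdot)/w(X)$, and so is the distribution at every later time. Since $w(X)\ge w(X,X)$,

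$$
\Pr[A_t=A,\ A_{t+1}=A']\le e^{-2\beta[F(A,A')-2f(X)]}.\tag{8}
$$

Consider a pair with $|A|>b/2+\gamma\Delta\ge|A'|$. The number of $(i,j)\in B\times B$, connected or not, for which exactly one of $i\in A$ and $j\in A'$ holds is

$$
\tfrac12b^2-2\big(|A|-\tfrac b2\big)\big(|A'|-\tfrac b2\big)\ge\tfrac12b^2-\gamma\Delta^2 .
$$

At most $b\le\gamma\Delta^2$ of these have $i=j$. At most $\min\{p(A)+p(A'),\,p(B)\}$ others are unconnected. Pairs with one end outside $B$ contribute $q(A)+q(A')$ to $F$. Therefore

$$
\begin{aligned}
F(A,A')-2q(B)&\ge\tfrac12b^2-2\gamma\Delta^2-\min\{p(A)+p(A'),\,p(B)\}-q(B\setminus A)-q(B\setminus A')\\
&\ge2D_v-2\gamma\Delta^2 .
\end{aligned}
$$

The last step uses $p(A)+q(B\setminus A)\le Z_v$, the same bound for $A'$, and $p(B)+2q(B)=2Z'_v$. By Eq. (5), it follows that $F(A,A')-2f(X)\ge2D_v-6\gamma\Delta^2$.

There are at most $4^\Delta$ pairs $(A,A')$. Summing Eq. (8) over pairs and times shows that the first term of the lemma bounds the probability that $|A_{t-1}|\le b/2+\gamma\Delta$. Outside that event,

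$$
\sum_ja_{vj}s_j(t-1)\ge2(|A_{t-1}|-1)-(b-1)>2\gamma\Delta-1\ge\gamma\Delta,
$$

and $v$ is silent at time $t$ with probability at most $e^{-2\beta\gamma\Delta}$. ∎

### From wells to performance

*Proof of Theorem 1.* Put $\gamma=\varepsilon/6$ and take the partition of Lemma 1. List the neurons part by part, and cut the list into consecutive groups of $n$. Call $v$ exceptional if $|B_v\cap W|>\gamma\Delta$, or if it lies in a small part that is split between groups.

Since $\sum_v|B_v\cap W|\le\Delta|W|$, at most $\gamma N$ neurons are of the first kind. At most $(N/n)2^J\Delta\le2^JN/L$ are of the second. For large $L$, the total is at most $\varepsilon N$.

Let $v$ be any other neuron. If the stated range of $t$ is nonempty, then $D_v\ge\varepsilon\Delta^2$ and Lemma 2 applies. Its set $X$ lies in the group of $v$, so it starts in state $\xi_{\mu(v)}$. By Lemma 3 and the symmetry between the two states,

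$$
\Pr[s_v(t)\ne\xi_{\mu(v)}]\le4^\Delta e^{-2\beta\varepsilon\Delta^2}+e^{-2\beta\gamma\Delta}\le\big(4e^{-2\varepsilon L}\big)^\Delta+e^{-\varepsilon L/3},
$$

where we used $\beta\Delta\ge L$. This is at most $\varepsilon$ for large $L$. ∎

*Proof of the Corollary.* Apply Theorem 1 with $\varepsilon'=\varepsilon(1-\theta)/7$. Let $\kappa$ be the average of $4D_v/\Delta^2$, and let $\rho$ be the fraction of neurons with $4D_v/\Delta^2\ge\theta+4\varepsilon'$. As $4D_v/\Delta^2\le1$,

$$
\kappa\le\rho(1-\theta)+\theta+4\varepsilon' .
$$

Each non-exceptional neuron counted by $\rho$ has $\mathbb E[\xi_{\mu(v)}s_v(t)]\ge1-2\varepsilon'$ for $t\le\tau$. Every neuron has $\mathbb E[\xi_{\mu(v)}s_v(t)]\ge0$, because the bits are independent and unbiased and $s_v(t)$ is nondecreasing in $\xi_{\mu(v)}$. Hence

$$
\eta(\tau)\ge\rho-3\varepsilon'\ge\frac{\kappa-\theta}{1-\theta}-\varepsilon .
$$

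In case (a), Eq. (1) gives $\kappa\ge4C-3$. Under the additional hypothesis, $\rho=1$, and Theorem 1 gives performance at least $1-4\varepsilon'$ for each pattern.

In case (b), exchanging $u$ and $v$ shows that the sum of $q_u$ over all pairs $(v,u)$ with $u\in B_v$ equals the corresponding sum of $p_u$. Both are $(1-C)\sum_vk_v(k_v-1)$, as in Ref. [3]. Using $Z'_v$ in the definition of depth,

$$
\sum_vD_v\ge\Big[\tfrac14-\tfrac32(1-C)\Big]\sum_v(k_v+1)^2,
$$

which is the required bound on $\kappa$. ∎

### How necklaces forget

*Proof of Theorem 2.* We first show that the necklace has no deep wells away from consensus, and then bound the time it takes to get there.

Take two copies of its neurons, called layers. Connect a vertex of one layer to a vertex of the other whenever their beads are at most $r$ apart. A pair $(A,A')$ is a subset $U$ of this bipartite graph, and the number of edges leaving it is

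$$
\tilde F(U)=F(A,A')+|A\,\triangle\,A'|,\qquad\text{so that}\qquad F\le\tilde F\le F+N .
$$

Write $U\to U'$ if $\tilde F(U')\le\tilde F(U)$ and one can pass from $U$ to $U'$, one vertex at a time, without $\tilde F$ exceeding $\tilde F(U)+\sigma\lceil\sigma/2\rceil$. This relation is transitive. We claim that every set leads in this way to the empty set or the full set.

Within one bead of one layer, vertices have identical neighbours and are not connected. So $\tilde F$ is affine in the number of them included, and every set leads to a union of whole beads. Among the unions to which it leads, choose $U$ with least $\tilde F$ and, subject to that, as large as possible. Each bead then agrees with the majority of its $2r+1$ neighbouring beads, since otherwise reversing it would steadily lower $\tilde F$.

Call bead $j+1$ a *front* if it lies outside $U$ while bead $j$ of the same layer lies in $U$. In that case, at least $r+1$ of the beads $j-r,\dots,j+r$ of the other layer lie in $U$, while at most $r$ of $j-r+1,\dots,j+r+1$ do. Thus a front has exactly $r$ neighbouring beads in $U$. Moreover, in the other layer $j-r$ is in $U$ and $j+r+1$ is not, so every front has a neighbouring front.

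Given two neighbouring fronts, add their vertices in three stages:

1. add $\lceil\sigma/2\rceil$ vertices of the first, each changing $\tilde F$ by $\sigma$;
2. add all $\sigma$ vertices of the second, each changing it by $\sigma-2\lceil\sigma/2\rceil\le0$;
3. add the remaining $\lfloor\sigma/2\rfloor$ vertices of the first, each changing it by $-\sigma$.

The net change is zero and the allowed height is respected, contradicting the choice of $U$. There are therefore no fronts, and each layer is empty or full. The majority property makes the layers agree, proving the claim.

By Eq. (7), the dynamics of the necklace is a random walk on active sets with conductances $w(A,A')$. Let $H$ be the first time all its neurons agree. We use two standard facts about such walks [12, Chapter 9]. From any start, the expected number of visits to $A$ before $H$ is at most $w(A)\mathcal R(A)$, where $\mathcal R(A)$ is the effective resistance from $A$ to the consensus states. Also, $\mathcal R(A)$ is at most the sum of $1/w$ along any path to those states.

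Choose $A'$ to minimize $F(A,A')$, so that $w(A)\le2^Nw(A,A')$. The claim gives a sequence of pairs from $(A,A')$ to a consensus pair, in which successive pairs share a coordinate. Viewed as edges of the walk, these pairs contain a path from $A$ to consensus with at most $2^N$ edges. On each edge,

$$
F\le F(A,A')+N+\sigma(\sigma+1)/2 .
$$

Hence $w(A)\mathcal R(A)\le4^Ne^{\beta(\sigma^2+3N)}$. Summing over $A$ gives $\mathbb EH\le8^Ne^{\beta(\sigma^2+3N)}$.

All neurons of the necklace are equivalent under its symmetries. Given the pattern and the history up to $H$, they therefore have the same expected activity at any time $t\ge H$. Their contribution to the mean overlap at time $t$ is thus at most

$$
\Pr[H>t]+\frac1N\,\mathbb E\Big|\sum_{i\in\text{necklace}}\xi_{\mu(i)}\Big|\le\Pr[H>t]+\sqrt{n/N},
$$

since the sum has mean zero and variance at most $nN$. The cliques contribute at most $\phi$. Averaging over $t$ and using $\sum_{t\ge1}\Pr[H>t]\le\mathbb EH$ proves Eq. (4). ∎

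### Networks at the threshold

*Proof of Theorem 3.* Put $k=2r$ and $f_0=r(r+1)$, and suppose there is no self-sustaining set of at most $3r+1$ neurons. Every nonempty set of at most that size has a member with at most $r$ neighbours inside, whose removal does not increase $f$. A set of $r$ neurons has $f\ge f_0$. Hence

$$
f(S)\ge f_0\qquad\text{whenever }r\le|S|\le3r+1 .\tag{9}
$$

For $|S|=r$ or $r+1$, equality holds exactly when $S$ is a clique. There is no clique of $r+2$ neurons, since it would be self-sustaining.

The hypothesis on $C$ says that the average of $f(B_v)=k(k-1)(1-C_v)$ is at most $f_0$. By Eq. (9), $f(B_v)=f_0$ for every $v$. Writing $e$ for the number of edges between two disjoint sets, we have the usual cut identities

$$
f(S)+f(S')=f(S\cap S')+f(S\cup S')+2e(S\setminus S',S'\setminus S),\tag{10}
$$

$$
f(S)+f(S')=f(S\setminus S')+f(S'\setminus S)+2e\big(S\cap S',(S\cup S')^c\big).\tag{11}
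$$

Let $u$ and $v$ be connected. Removing $u$ from $B_v$ cannot lower $f$, so $u$ has at least $r$ neighbours in $B_v$. Thus $|B_u\cap B_v|\ge r+1$ and $|B_u\cup B_v|\le3r+1$. Equations (9) and (10) give $f(B_u\cap B_v)=f_0$, and show that no edge joins $B_u\setminus B_v$ to $B_v\setminus B_u$. In particular, *there is no induced four-cycle*.

Let $x$ and $y$ be distinct and unconnected. Their common neighbours then form a clique together with $x$, so there are at most $r$ of them. By Eqs. (9) and (11), no edge goes from $B_x\cap B_y$ to outside $B_x\cup B_y$. Hence *no neuron has three mutually unconnected neighbours*.

Now fix $v$. Since $B_v$ is not self-sustaining, some neighbour $x$ of $v$ has exactly $r$ neighbours in $B_v$. The set $K=B_x\cap B_v$ has $r+1$ members and $f(K)=f_0$, so it is a clique. The sets $R=B_v\setminus B_x$ and $R'=B_x\setminus B_v$ have $r$ members each, and are cliques by the preceding paragraph. By Eq. (11), each member of $K$ has its remaining $r$ neighbours in $R\cup R'$. Also $f(B_v)=f(K)+f(R)-2e(K,R)$, so

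$$
e(K,R)=r(r+1)/2 .
$$

The sets of neighbours that members of $K$ have in $R$ are nested, as otherwise there would be an induced four-cycle. The same is true in $R'$. The $j$th largest of the sets in $R$ has at most $r+1-j$ members, since there is no clique of $r+2$ neurons. These bounds sum to $r(r+1)/2$, so all are attained.

We can therefore label $K=\{u_0,\dots,u_r\}$, with $u_0=v$, so that $u_j$ has $r-j$ neighbours in $R$ and $j$ in $R'$. By nestedness,

$$
|B_{u_i}\setminus B_{u_j}|=|i-j| .
$$

Call connected neurons $u,u'$ *consecutive* if $|B_u\setminus B_{u'}|=1$. Then $K$ is a path of consecutive pairs starting at $v$, and only $u_1$ in $K$ is consecutive to $v$. The member of $R$ not connected to $u_1$ has $v$ as its only neighbour in $K$, so it has exactly $r$ neighbours in $B_v$. Repeating the argument with it in place of $x$ gives the same conclusions for $R\cup\{v\}$.

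Every neuron thus has exactly two consecutive partners, and its neighbours are precisely the neurons within $r$ steps along the resulting cycle. Since the network is connected, it is a ring lattice.

Finally, suppose that a ring lattice has disjoint self-sustaining sets $S$ and $S'$. Among sets containing $S$ and avoiding $S'$, choose $A$ with least $f$ and, subject to that, as large as possible. Take $i\in A$ with $i+1\notin A$. Neuron $i$ has at least $r$ neighbours in $A$, either because $i\in S$ or by minimality. So does $i+1$, which has $i$ as a neighbour and misses at most one of those neighbours, namely $i-r$. Thus $i+1\notin S'$, and adding it to $A$ does not increase $f$. This contradicts the choice of $A$. ∎

## References

1. S. Johnson, J. Marro and J. J. Torres, Robust short-term memory without synaptic learning, *PLoS ONE* 8, e50276 (2013); arXiv:1007.3122.
2. D. J. Watts and S. H. Strogatz, Collective dynamics of 'small-world' networks, *Nature* 393, 440 (1998).
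3. D. F. Gleich and C. Seshadhri, Neighborhoods are good communities, arXiv:1112.0031.
4. R. Gupta, T. Roughgarden and C. Seshadhri, Decompositions of triangle-dense graphs, *SIAM J. Comput.* 45, 197 (2016); arXiv:1309.7440.
5. S. Basu, S. K. Bera and C. Seshadhri, Spectral triadic decompositions of real-world networks, arXiv:2211.06352.
6. S. Morris, Contagion, *Rev. Econ. Stud.* 67, 57 (2000).
7. P. Bärnkopf, Z. L. Nagy and Z. Paulovics, A note on internal partitions: the 5-regular case and beyond, arXiv:2109.14421.
8. M. Bierwirth and J. Lengler, Stable boundaries of opinion dynamics in heterogeneous spatial complex networks, arXiv:2603.09485.
9. Y. Boykov, O. Veksler and R. Zabih, Fast approximate energy minimization via graph cuts, *IEEE Trans. Pattern Anal. Mach. Intell.* 23, 1222 (2001).
10. E. Szemerédi, Regular partitions of graphs, in *Problèmes combinatoires et théorie des graphes*, CNRS, 399 (1978).
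11. P. Peretto, Collective properties of neural networks: a statistical physics approach, *Biol. Cybern.* 50, 51 (1984).
12. D. A. Levin and Y. Peres, *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society (2017).
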